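\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,pifont}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hP}{\hat P}
\newcommand{\hQ}{\hat Q}
\DeclareMathOperator{\tr}{tr}

\title{When Reconstruction Helps: Matching Error Bounds for Reconstruction-Guided Forecasting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The reconstruct branch of TimeAlign is motivated by a theorem: in a rank-one Gaussian model with very little noise, regressing on reconstructed targets is far more accurate than least squares. We determine when this advantage holds. For Gaussian data with an arbitrary forecasting matrix, an arbitrary noise covariance and separable serial correlation, we find the error of the reconstruction-guided estimator up to constants, for each fixed code dimension and under mild sample size conditions. This yields a necessary and sufficient condition for the advantage. In the original model, with dimension $d\to\infty$ and $n$ samples, the requirement $\sigma\ll|w|\sqrt{d/n}$ relaxes to $1-\sigma^2/|w|^2\gg d^{-1/2}$. The advantage holds at every noise level exactly when $n\ll d^2$. We also prove an upper bound that needs only four moments and is linear in the code dimension.
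\end{abstract}

\section{Introduction}

A forecaster can be trained on a compact reconstruction of its targets instead of the raw targets. Hu et al.~\cite{hu} build TimeAlign on this idea and analyze it in the model
\begin{equation}\label{eq:src}
x_t\sim\mathcal N(0,I_d),\qquad y_t=e\,w^\top x_t+z_t,\qquad z_t\sim\mathcal N\bigl(0,\sigma^2(I_d-ee^\top)\bigr),
\end{equation}
where $e$ is a unit vector, $t=1,\dots,n$, and all $x_t,z_t$ are independent. Let $\M_*=ew^\top$, let $\M_1$ be least squares, and let $\M_2$ be least squares on the best rank-one reconstruction of the targets. Their generalization theorem states that $\|\M_2-\M_*\|_F\ll\|\M_1-\M_*\|_F$ when $\sigma\ll|w|\sqrt{d/n}$. It leaves three issues open.

\ding{182} \emph{A vanishing noise level.} The admissible noise shrinks as data accumulate. Without a lower bound for $\M_2$, one cannot tell whether this restriction is real.

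\ding{183} \emph{A perfectly aligned model.} The signal has rank one and the noise avoids its direction. In general, the directions that are easy to reconstruct differ from those that are easy to predict.

\ding{184} \emph{Independent Gaussian samples.} Forecasting data are serially correlated and often heavy-tailed.

These issues lead to one question: \textbf{\emph{for which distributions does reconstruction improve forecasting, and by how much?}}

We answer it by finding the order of the error of $\M_2$. Our contributions are the following.
\begin{itemize}
\item[\ding{172}] \textbf{\emph{Matching Bounds.}} One explicit formula gives the error, from above and from below, for general Gaussian linear models (Theorem~\ref{thm:main}). It needs no low-rank, alignment or eigengap assumption.
\item[\ding{173}] \textbf{\emph{An Exact Criterion.}} We characterize when the error ratio tends to zero (Corollary~\ref{cor:iff}) and work out the answer for model~\eqref{eq:src} (Corollary~\ref{cor:src}).
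\item[\ding{174}] \textbf{\emph{Beyond Gaussian Data.}} We bound the cost of learning the code for serially correlated targets with four moments, with an explicit constant and for all sample sizes and dimensions (Theorem~\ref{thm:oracle}).
\end{itemize}

\section{Related Works}

\subsection{Regression on Reconstructed Targets}

The estimator $\M_2$ is known as principal label space transformation~\cite{tai} and as low-rank pre-smoothing~\cite{tian}. Apart from~\cite{hu}, the closest work is that of Tian et al.~\cite{tian}. They approximate its risk in fixed dimension by a bias term and a variance term, and leave finite samples open. Jarrett and van der Schaar~\cite{tea} prove stability bounds for jointly trained target autoencoders. Reduced-rank regression~\cite{bunea,brogat} and response envelopes~\cite{cook} also improve on least squares, but they use the inputs to select the subspace. Our subject is the code learned from the targets alone, and we do not claim that it outperforms those methods.

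\subsection{Accuracy of Principal Components}

Anderson~\cite{anderson} found the large-sample error of principal components. Finite-sample bounds in terms of effective or relative ranks appear in~\cite{kl,rw,jw}, and equivariant lower bounds in~\cite{wahl}. Dinh et al.~\cite{dinh} recently obtained matching bounds for the leading eigenvector, with constants depending on the number of eigenvalues above half the largest. In model~\eqref{eq:src} that number is $d$ near the transition. These results concern independent samples, and several allow dependent principal coordinates, which we do not. For forecasting we must also control the dependence between the learned subspace and the regression noise, since both come from the same data.

Our proofs borrow the moving barrier of~\cite{bss,sv}, Boole's identity for sums of simple poles~\cite{boole}, and the rotation argument behind equivariant Cram\'er--Rao bounds~\cite{wahl}.

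\section{Method}

\subsection{Problem Definition}

Let $X\in\R^{p\times n}$ and $Y\in\R^{q\times n}$ have columns $x_t$ and $y_t$. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. Take a singular value decomposition $Y=\sum_a\sqrt{\mu_a}\,v_au_a^\top$ with $\mu_1\ge\mu_2\ge\cdots$. For a code dimension $k\le\min(q,n)$, put $\hP_k=\sum_{a\le k}v_av_a^\top$ and $\hQ_k=\sum_{a\le k}u_au_a^\top$. The best rank-$k$ reconstruction of $Y$ is $\hP_kY=Y\hQ_k$. With $X^+=X^\top(XX^\top)^{-1}$, the two estimators are
\[
\M_1=YX^+,\qquad \M_2=\hP_kYX^+ .
\]

\subsection{Data Model}

\begin{assumption}[Four moments]\label{as:four}
We have $Y=\sum_{j\le q}\sqrt{\lambda_j}\,e_jg_j^\top$, where $(e_j)$ is an orthonormal basis and $\lambda_1\ge\dots\ge\lambda_q\ge0$. Here $g_j=L\xi_j$ for a deterministic matrix $L$ with $\Gamma:=LL^\top\preceq\rho I_n$. All entries of all $\xi_j$ are independent, with mean $0$, variance $1$ and fourth moment at most $\kappa$, where $\kappa\ge3$.
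\end{assumption}

Thus the principal components are independent time series with a common autocovariance $\Gamma$. We put $P_k=\sum_{i\le k}e_ie_i^\top$ and $\tau=\sum_{j>k}\lambda_j$.

\begin{assumption}[Gaussian linear model]\label{as:gauss}
The stacked vectors $\zeta_t=(x_t,y_t)$ are jointly centered Gaussian, with $\E\zeta_s\zeta_t^\top=\Gamma_{st}\Sigma$, $\Gamma_{tt}=1$ and $\rho^{-1}I\preceq\Gamma\preceq\rho I$. The inputs are whitened: $\E x_tx_t^\top=I_p$.
\end{assumption}

Independent samples correspond to $\rho=1$. Assumption~\ref{as:gauss} implies Assumption~\ref{as:four}, with $\kappa=3$ and $(\lambda_j,e_j)$ any eigensystem of $\Sigma_y=\E y_ty_t^\top$. The optimal forecasting matrix is $\M_*=\E y_tx_t^\top$, and $\|\M-\M_*\|_F^2$ is the excess squared loss of $\M$ on a fresh sample. The noise $Z=Y-\M_*X$ is independent of $X$, and its columns have covariance $\Sigma_z=\Sigma_y-\M_*\M_*^\top$. The \emph{predictable variance} of component $j$ is $b_j=|\M_*^\top e_j|^2\in[0,\lambda_j]$.

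\section{Theoretical Analysis}

\subsection{The error of reconstruction has three parts}

For $i\le k$ define
\[
\omega_i=\min\Bigl\{1,\ \frac1n\sum_{j>k}\frac{\lambda_i\lambda_j}{(\lambda_i-\lambda_j)^2}\Bigr\},
\]
where a zero denominator gives $\omega_i=1$. Set
\begin{equation}\label{eq:R}
\cR=\underbrace{\sum_{j>k}b_j}_{\text{discarded signal}}
+\underbrace{\sum_{i\le k}b_i\,\omega_i}_{\text{learning the code}}
+\underbrace{\frac pn\sum_{i\le k}(\lambda_i-b_i)}_{\text{retained noise}} .
\end{equation}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:gauss} hold, with $2k\le p\le n/4$, $\lambda_k>0$ and $\tau\le n\lambda_k$. There are $c,C,n_0>0$, depending only on $k$ and $\rho$, such that for all $n\ge n_0$ and $\delta\in(0,1)$,
\[
\PP\bigl(\|\M_2-\M_*\|_F^2\le C\cR/\delta\bigr)\ge1-\delta-5e^{-n/32},
\qquad
\PP\bigl(\|\M_2-\M_*\|_F^2\ge c\,\cR\bigr)\ge c .
\]
\end{theorem}

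Appendix~\ref{app:main} gives the proof. The condition $\tau\le n\lambda_k$ is automatic when $q\le n$. The approximation in~\cite{tian} has counterparts of the first and third terms of~\eqref{eq:R}. In model~\eqref{eq:src} with $\sigma<|w|$ both vanish, and the middle term is the whole error.

\subsection{A necessary and sufficient condition for improvement}

\begin{corollary}\label{cor:iff}
Consider any sequence of models as in Theorem~\ref{thm:main}, with $k,\rho$ fixed, $n\to\infty$ and $\Sigma_z\ne0$. Then
\[
\frac{\|\M_2-\M_*\|_F}{\|\M_1-\M_*\|_F}\to0\ \text{ in probability}
\quad\Longleftrightarrow\quad
\frac{n\,\cR}{p\tr\Sigma_z}\to0 .
\]
\end{corollary}

\begin{corollary}\label{cor:src}
In model~\eqref{eq:src}, let $k=1$, $2\le d\le n/4$, $\sigma>0$, $w\neq0$ and $n\to\infty$. The error ratio tends to zero in probability if and only if
\begin{equation}\label{eq:crit}
\frac1d+\min\Bigl\{\frac{n|w|^2}{d^2\sigma^2},\ \frac{1}{d\,(1-\sigma^2/|w|^2)_+^2}\Bigr\}\to0,
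\end{equation}
where $1/0=\infty$. The squared ratio is $O_\PP$ of this expression.
\end{corollary}

Both corollaries are proved in Appendix~\ref{app:cor}. For $d\to\infty$, criterion~\eqref{eq:crit} has three consequences.
\begin{itemize}
\item The ratio is $O_\PP(d^{-1/2})$ whenever $\sigma\le0.99|w|$, however large $n$ is.
\item The advantage fails exactly when, along a subsequence, the signal-to-noise ratio lies in a window $c\,d^2/n\le|w|^2/\sigma^2\le1+C/\sqrt d$ with constants $c,C>0$.
\item The advantage holds for every sequence of noise levels if and only if $n/d^2\to0$. Indeed, the minimum in~\eqref{eq:crit} is at most $\max(2n/d^2,4/d)$, and it equals $n/d^2$ at $\sigma=|w|$.
\end{itemize}

The lower bound also corrects an intermediate rate in~\cite{hu}. There the relative error of $\M_2$ is bounded, up to logarithms, by $\sigma^2/|w|^2+\sigma/(|w|\sqrt n)$, using an expansion of $YY^\top$ that omits the signal--noise cross terms. For $\sigma\le|w|/2$, the true order is $(\sigma/|w|)\sqrt{d/n}$. The comparison in~\cite{hu} survives when $d\to\infty$, because the relative error of $\M_1$ has order $(\sigma/|w|)\,d/\sqrt n$. For bounded $d$ the ratio does not tend to zero.

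\subsection{The learned code tracks the oracle code under heavy tails}

\begin{theorem}\label{thm:oracle}
Let Assumption~\ref{as:four} hold with $\lambda_k>\lambda_{k+1}$. Then
\[
\E\|\hP_kY-P_kY\|_F^2\le736\,\kappa\rho k\sum_{j>k}\frac{\lambda_j}{(1-\lambda_j/\lambda_k)^2}.
\]
\end{theorem}

Appendix~\ref{app:oracle} gives the proof. No condition relates $n$, $q$ and the spectrum, and the inputs play no role. The bound therefore transfers to any backbone whose fitted values are Lipschitz in the training targets, such as kernel ridge regression. For least squares, it extends the comparison of~\cite{hu} to growing rank, unequal noise variances, serial correlation and heavy tails.

\begin{corollary}\label{cor:heavy}
Let Assumption~\ref{as:four} hold with $\Gamma\succeq\rho^{-1}I$ and $\lambda_k>\lambda_{k+1}>0$. Suppose that $X$ has full row rank, is independent of $(g_j)_{j>k}$, and satisfies $P_kY=\M_*X$ for a fixed matrix $\M_*$. Then for all $\chi\ge1$ and $\delta>0$,
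\[
\frac{\|\M_2-\M_*\|_F^2}{\|\M_1-\M_*\|_F^2}\le\frac{1472\,\kappa\rho^2\chi}{\delta\,(1-\lambda_{k+1}/\lambda_k)^2}\cdot\frac kp
\]
with probability at least $1-\delta-4\kappa\rho^2\chi/p-\PP(\operatorname{cond}(XX^\top)>\chi)$.
\end{corollary}

\section{Conclusion}

The error of reconstruction-guided least squares consists of the discarded signal, the cost of learning the code, and the retained noise. Matching bounds on their sum decide when reconstruction beats least squares by an unbounded factor.

Some limits remain. The constants in Theorem~\ref{thm:main} depend on $k$ and $\rho$, and our upper bounds scale as $1/\delta$ in the failure probability. The serial correlation is shared by all coordinates, which excludes general overlapping windows. Nonlinear encoders are not covered.

\section{Reproducibility statement}

The paper is theoretical and reports no experiments. The appendices prove all results and state the standard inequalities they use.

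\appendix

\section{Detailed Derivation of the Oracle Inequality}\label{app:oracle}

For a symmetric matrix $A$, let $\beta_1(A)\ge\beta_2(A)\ge\cdots$ be its eigenvalues, with $\beta_0=\infty$ and $\beta_{n+1}=-\infty$. Let $F_k(A)=\sum_{a\le k}\beta_a(A)$, and let $\nu_A(z)$ count the eigenvalues above $z$. By Ky Fan's principle, $F_k(A)$ is the maximum of $\tr(QA)$ over rank-$k$ orthogonal projectors $Q$.

Suppose that $z$ is not an eigenvalue of $A$, $R=(z-A)^{-1}$ and $t>0$. Interlacing, the determinant lemma and the Sherman--Morrison formula give
\begin{equation}\label{eq:rankone}
\nu_{A+tgg^\top}(z)-\nu_A(z)=\one\{g^\top Rg>1/t\},\qquad
(z-A-tgg^\top)^{-1}=R-\frac{Rgg^\top R}{g^\top Rg-1/t},
\end{equation}
the latter when the denominator is nonzero. Integrating the first identity over $z$ gives the change in trace. This is Boole's identity: for $h>0$ and real $\xi_a,\beta_a$,
\begin{equation}\label{eq:boole}
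\operatorname{Leb}\Bigl\{z:\sum_a\frac{\xi_a^2}{z-\beta_a}>h\Bigr\}=\frac1h\sum_a\xi_a^2 .
\end{equation}
Under Assumption~\ref{as:four}, expanding the quadratic form gives
\begin{equation}\label{eq:quad}
\E g_j^\top Ag_j=\tr(\Gamma A),\qquad \operatorname{Var}(g_j^\top Ag_j)\le\kappa\tr(A\Gamma A\Gamma).
\end{equation}
When $A$ is a resolvent, this variance is controlled by the $z$-derivative of the mean. Chebyshev bounds can then be integrated in $z$ without any knowledge of the spectrum.

\subsection{A weak component barely moves the top eigenvalues}

\begin{lemma}\label{lem:shift}
Let $g_1,\dots,g_k,g$ be independent and satisfy~\eqref{eq:quad} with $\Gamma\preceq I$. Let $K_0$ be a deterministic symmetric matrix and $B=K_0+\sum_{i\le k}\lambda_ig_ig_i^\top$. For $0<t<\lambda_k$,
\[
\E\bigl[F_k(B+tgg^\top)-F_k(B)\bigr]\le92\,\kappa k\,\frac{\lambda_kt}{\lambda_k-t}.
\]
\end{lemma}

\begin{proof}
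Put $\theta=1/\lambda_k$ and define $h>0$ by $1/t=\theta+4h$.

\emph{Step 1: a barrier below $\beta_k(B)$.} Let $\underline z=\beta_k(K_0)$. Obtain $B_0$ from $K_0$ by lowering all eigenvalues above $\underline z$ to $\underline z$, and put $B_i=B_{i-1}+\lambda_ig_ig_i^\top$. Then
\[
B_k\preceq B,\qquad \operatorname{rank}(B-B_0)\le2k,\qquad \beta_{i+1}(B_i)\le\underline z\le\beta_i(B_i).
\]
On $(\underline z,\beta_i(B_i))$, the function $m_i(z)=\tr\Gamma(z-B_i)^{-1}$ is continuous and nonincreasing. The part of this interval where $m_i>\theta+h$ is therefore an interval $(\underline z,z_i)$. We set $z_i=\underline z$ if it is empty. Note that $z_0<\infty$ and $z_k\le\beta_k(B)$.

Condition on $B_{i-1}$ and fix $z\in(\underline z,z_{i-1})$. Write
\[
R=(z-B_{i-1})^{-1},\quad \alpha=m_{i-1}(z)-\theta-h>0,\quad s=-\frac{d\alpha}{dz}=\tr\Gamma R^2,\quad W=g_i^\top R\Gamma Rg_i .
\]
Suppose that $g_i^\top Rg_i\ge\theta+(\alpha+h)/2$ and $W<\alpha h/2$. Since $1/\lambda_i\le\theta$, \eqref{eq:rankone} gives $\nu_{B_i}(z)=i$ and $m_i(z)\ge m_{i-1}(z)-2W/h>\theta+h$. Hence $z<z_i$.

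The form $g_i^\top Rg_i$ has mean $\theta+h+\alpha$ and variance at most $\kappa s$. So the first condition fails with probability at most $4\kappa s/(\alpha+h)^2$. The integral of this bound over $z$ is at most $4\kappa/h$.

For the second condition, \eqref{eq:quad} and $R\Gamma R\succeq0$ give $\E W\le s$ and $\operatorname{Var}W\le\kappa(\E W)^2$. Thus $\E W^2\le\kappa^2s^2$. For $z'\in(z,z_{i-1})$, no eigenvalue $\beta$ of $B_{i-1}$ lies in $(\underline z,z']$, and
\[
\frac1{(z-\beta)^2}=\Bigl(\frac1{z-\beta}-\frac1{z'-\beta}\Bigr)\Bigl(\frac1{z'-z}+\frac1{z-\beta}\Bigr).
\]
The first factor is positive, and $1/(z-\beta)\le1/(z-\underline z)$. Sum over the eigenvalues with the nonnegative weights given by $\Gamma$, use $m_{i-1}(z)-m_{i-1}(z')\le\alpha$, and let $z'\uparrow z_{i-1}$. This yields
\[
\frac s\alpha\le\frac1{z_{i-1}-z}+\frac1{z-\underline z}\le\frac2y,
\]
where $y$ is the distance from $z$ to the nearer endpoint. The second condition therefore fails with probability at most $\min\{1,(4\kappa/(hy))^2\}$. The integral of this bound is at most $16\kappa/h$.

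By Fubini's theorem, $\E(z_{i-1}-z_i)_+\le20\kappa/h$. Summing over $i$,
\begin{equation}\label{eq:barrier}
\E(z_0-\beta_k(B))_+\le20\kappa k/h .
\end{equation}

\emph{Step 2: the lower part of the resolvent.} Let $(\beta_a,\phi_a)$ be the eigenpairs of $B$, and put
\[
R_-(z)=\sum_{a>k}\frac{\phi_a\phi_a^\top}{z-\beta_a},\qquad m(z)=\tr\Gamma R_-(z),\qquad z_*=\max(z_0,\beta_k)+\frac{3k}h .
\]
Take $z>z_*$ outside the spectrum of $B$. The matrix $R_-(z)-(z-B_0)^{-1}$ has rank at most $3k$. Its eigenvalues are at most $1/(z-\beta_k)$, because $(z-B_0)^{-1}\succeq0$. Therefore
\[
m(z)\le m_0(z)+\frac{3k}{z-\beta_k}\le\theta+2h .
\]

\emph{Step 3: adding $g$.} Condition on $B$. The increase of $F_k$ is the integral over $z$ of the increase of $\min(\nu(z),k)$. By~\eqref{eq:rankone}, it equals
\[
\operatorname{Leb}\{z>\beta_k:\ g^\top(z-B)^{-1}g>\theta+4h\}.
\]
This is at most
\[
(z_*-\beta_k)+\operatorname{Leb}\Bigl\{z:\sum_{a\le k}\frac{(\phi_a^\top g)^2}{z-\beta_a}>h\Bigr\}
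+\operatorname{Leb}\{z>z_*:\ g^\top R_-(z)g>\theta+3h\}.
\]
By~\eqref{eq:boole}, the second term has mean at most $k/h$. By Chebyshev's inequality and Step~2, the third has mean at most
\[
\int_{z_*}^\infty\frac{-\kappa\,m'(z)}{(\theta+3h-m(z))^2}\,dz\le\frac\kappa h .
\]
With~\eqref{eq:barrier}, the total is at most $(20\kappa k+4k+\kappa)/h\le23\kappa k/h$. Finally, $1/h=4\lambda_kt/(\lambda_k-t)$.
\end{proof}

\subsection{From eigenvalues to reconstructions}

\begin{lemma}\label{lem:overlap}
Under Assumption~\ref{as:four}, if $\lambda_j<\lambda_k$, then $\E\,g_j^\top\hQ_kg_j\le368\,\kappa\rho k\,(1-\lambda_j/\lambda_k)^{-2}$.
\end{lemma}

\begin{proof}
Dividing all $g_m$ by $\sqrt\rho$ leaves $\hQ_k$ unchanged, so we may take $\rho=1$. Let $B=Y^\top Y-\lambda_jg_jg_j^\top$ and $t=(\lambda_k+\lambda_j)/2$. Testing Ky Fan's principle with $\hQ_k$ gives
\[
F_k(B+tg_jg_j^\top)\ge F_k(Y^\top Y)+(t-\lambda_j)\,g_j^\top\hQ_kg_j\ge F_k(B)+(t-\lambda_j)\,g_j^\top\hQ_kg_j .
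\]
Apply Lemma~\ref{lem:shift} conditionally on $K_0=\sum_{m>k,\,m\ne j}\lambda_mg_mg_m^\top$, and use $t\le\lambda_k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
We have the orthogonal decomposition
\[
\hP_kY-P_kY=(I-P_k)Y\hQ_k-P_kY(I-\hQ_k).
\]
Ky Fan's principle gives $\|Y\hQ_k\|_F^2\ge\|P_kY\|_F^2$. Subtracting $\|P_kY\hQ_k\|_F^2$ from both sides shows that the second part has Frobenius norm at most that of the first. Hence
\[
\|\hP_kY-P_kY\|_F^2\le2\sum_{j>k}\lambda_j\,g_j^\top\hQ_kg_j ,
\]
and Lemma~\ref{lem:overlap} finishes the proof.
\end{proof}

\section{Detailed Derivation of the Matching Bounds}\label{app:main}

In this appendix, $\lesssim$, $\gtrsim$ and $\asymp$ hide constants depending only on $k$ and $\rho$. ``With constant probability'' means with probability $\gtrsim1$. Coordinates are taken in the basis $(e_j)$, and $v_{aj}=e_j^\top v_a$. We abbreviate $P=P_k$, $\hP=\hP_k$ and $D=\M_1-\M_*=ZX^+$. Let $\cA$ be the sum of the first two terms of~\eqref{eq:R}, and let $\cV$ be the third. The error splits as
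\begin{equation}\label{eq:split}
\|\M_2-\M_*\|_F^2=\|(I-\hP)\M_*\|_F^2+\|\hP D\|_F^2 .
\end{equation}

\subsection{Preliminaries}

\paragraph{Representation.} Append $p$ zero coordinates to $y_t$, which changes neither the errors nor $\cR$. Regressing $X$ on the rows of $Y$ and expanding the Gaussian residual, we can write
\[
Y=\sum_j\sqrt{\lambda_j}\,e_jg_j^\top,\qquad X=\sum_jf_jg_j^\top,\qquad \M_*=\sum_j\sqrt{\lambda_j}\,e_jf_j^\top .
\]
Here the $g_j\sim\mathcal N(0,\Gamma)$ are independent, and the $f_j\in\R^p$ are deterministic with $\sum_jf_jf_j^\top=I_p$. Thus $|f_j|\le1$, $\sum_j|f_j|^2=p$ and $b_j=\lambda_j|f_j|^2$. The nonzero $\mu_a$ are almost surely distinct, and $v_{aj}=\sqrt{\lambda_j/\mu_a}\,u_a^\top g_j$ for $a\le k$.

Put $r_j=Yg_j-n\sqrt{\lambda_j}\,e_j$. Then
\begin{equation}\label{eq:r}
DXX^\top=\sum_jr_jf_j^\top-\M_*(XX^\top-nI),\qquad
v_a^\top r_j=\sqrt{\mu_a}\Bigl(1-\frac{n\lambda_j}{\mu_a}\Bigr)u_a^\top g_j .
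\end{equation}
Since $\tr\Gamma=n$, Wick's formula gives, for deterministic $A$,
\begin{equation}\label{eq:wick}
\E\|A(XX^\top-nI)\|_F^2=(p+1)\tr(\Gamma^2)\|A\|_F^2\lesssim np\|A\|_F^2,\qquad
\E|(I-P)r_j|^2\le2\tr(\Gamma^2)\,\tau\lesssim n\tau .
\end{equation}

\paragraph{A good event.} Let $\Xi$ be a standard Gaussian $m\times n$ matrix and $t>0$. If $m\le n$, its singular values lie within $\sqrt m+t$ of $\sqrt n$, except with probability $2e^{-t^2/2}$. For any $m$ and deterministic $A$, we have $\|A\Xi\|\le\|A\|_F+(\sqrt n+t)\|A\|$, except with probability $e^{-t^2/2}$. Both follow from Gordon's comparison inequalities and Gaussian concentration~\cite{gordon,ds}.

Let $G$ have rows $g_1^\top,\dots,g_k^\top$, and define
\begin{align*}
\Omega_X&=\bigl\{\tfrac n{16\rho}I\preceq XX^\top\preceq4\rho nI\bigr\},\\
\Omega_Y&=\bigl\{\tfrac n{16\rho}I\preceq GG^\top\preceq4\rho nI,\quad \|(I-P)Y\|^2\le9\rho n\lambda_k\bigr\}.
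\end{align*}
Take $t=\sqrt n/4$ in the first inequality and $t=\sqrt n$ in the second. Then $\Omega=\Omega_X\cap\Omega_Y$ has probability at least $1-5e^{-n/32}$.

On $\Omega_Y$, for $a\le k$ and all $m$,
\begin{equation}\label{eq:good}
\frac{n\lambda_a}{16\rho}\le\mu_a\le13\rho n\lambda_a,\qquad
n\,v^\top\Sigma_yv\lesssim|Y^\top v|^2+n\lambda_k|v|^2\ \ \text{for all }v,\qquad
\lambda_mv_{am}^2\lesssim\frac{\mu_a}n .
\end{equation}
For the first claim, $\sqrt{\mu_a}$ lies between the $a$th singular value of $P_aY$ and $\|(I-P_{a-1})Y\|$. The second follows from
\[
n\,v^\top P\Sigma_yPv\lesssim|Y^\top Pv|^2\le2|Y^\top v|^2+2|Y^\top(I-P)v|^2 .
\]
The third follows by taking $v=v_a$. Since $\M_*\M_*^\top\preceq\Sigma_y$ and $\|(I-\hP)Y\|\le\|(I-P)Y\|$, writing $D=YX^+-\M_*$ also gives
\begin{equation}\label{eq:op}
\|(I-P)D\|^2+\|(I-\hP)D\|^2\lesssim\lambda_k\qquad\text{on }\Omega .
\end{equation}
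Given $X$, the matrix $D$ is centered Gaussian. For any deterministic orthogonal projector $\Pi$,
\begin{equation}\label{eq:ols}
\E\bigl[\|\Pi D\|_F^2\mid X\bigr]=\tr(\Pi\Sigma_z)\tr\bigl((X^+)^\top\Gamma X^+\bigr)\asymp\frac pn\tr(\Pi\Sigma_z)\qquad\text{on }\Omega_X .
\end{equation}

\paragraph{Sign flips.} Replacing each $g_j$ by $\varepsilon_jg_j$, with independent uniform signs $\varepsilon_j$, preserves the law of the data. It fixes $\mu_a$, $u_a$ and $\Omega_Y$. It sends $v_a$ to $\operatorname{diag}(\varepsilon)v_a$ and $r_j$ to $\varepsilon_j\operatorname{diag}(\varepsilon)r_j$.

Bonami's lemma~\cite{od} states that a real polynomial $f$ of degree at most $3$ in the signs satisfies $\E f^4\le9^3(\E f^2)^2$. By the Minkowski and Paley--Zygmund inequalities, any matrix $T$ of such polynomials satisfies
\begin{equation}\label{eq:pz}
\PP\bigl(\|T\|_F^2\ge\tfrac12\E\|T\|_F^2\bigr)\ge1/(4\cdot9^3).
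\end{equation}
The same bound holds for a centered Gaussian $T$. We also use the reverse Markov inequality: a variable in $[0,B]$ with mean at least $\alpha B$ is at least $\alpha B/2$ with probability at least $\alpha/2$.

\subsection{How well each direction is learned}

\begin{lemma}\label{lem:up}
For $i\le k$, we have $\E[(1-\hP_{ii})\one_{\Omega_Y}]\lesssim\omega_i$ and $\lambda_k\E[|(I-P)v_i|^2\one_{\Omega_Y}]\lesssim\lambda_i\omega_i$.
\end{lemma}

\begin{proof}
Both claims are trivial if $\omega_i=1$ or $\lambda_{k+1}=0$. Otherwise put $\theta_j=1/\lambda_j$ and $\Delta=\theta_{k+1}-\theta_i>0$, omitting indices with $\lambda_j=0$. Let $l$ be the first index in $[i,k]$ with $\theta_{l+1}-\theta_l\ge\Delta/(2k)$. It exists by pigeonhole, and $\theta_l-\theta_i\le\Delta/2$. Therefore
\[
\frac{\theta_j}{(\theta_j-\theta_l)^2}\le\frac{4\theta_j}{(\theta_j-\theta_i)^2}\quad(j>k),\qquad
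\frac{\theta_j}{(\theta_j-\theta_l)^2}\le\frac{4k^2\theta_{k+1}}{(\theta_{k+1}-\theta_i)^2}\quad(l<j\le k).
\]
The left sides equal $\lambda_j(1-\lambda_j/\lambda_l)^{-2}$, and $\sum_{j>k}\theta_j(\theta_j-\theta_i)^{-2}=n\lambda_i\omega_i$. So Theorem~\ref{thm:oracle}, with code dimension $l$, gives $\E\|\hP_lY-P_lY\|_F^2\lesssim n\lambda_i\omega_i$. On $\Omega_Y$,
\[
\|\hP_lY-P_lY\|_F^2\ge\|(I-\hP_l)P_lY\|_F^2\gtrsim n\sum_{m\le l}\lambda_m\bigl(1-(\hP_l)_{mm}\bigr).
\]
The last sum is at least $\lambda_i(1-\hP_{ii})$. It is also at least $\lambda_k\tr P_l(I-\hP_l)=\lambda_k\tr\hP_l(I-P_l)\ge\lambda_k|(I-P)v_i|^2$.
\end{proof}

\begin{lemma}\label{lem:low}
For $j>k$, we have $\E\hP_{jj}\le k/(k+1)$. For $i\le k$,
\[
\PP\Bigl(1-\hP_{ii}\ge\frac{\omega_i}{32(k+1)^2}\Bigr)\ge\frac1{18(k+1)} .
\]
\end{lemma}

\begin{proof}
We may discard the zero rows of $Y$. Regard
\[
\Psi=\sum_{a\le k}\log\mu_a=\max_{U^\top U=I_k}\log\det\Bigl(\sum_m\lambda_mU^\top g_mg_m^\top U\Bigr)
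\]
as a function of $(\log\lambda_m)_m$. By the Cauchy--Binet formula it is a maximum of log-sum-exp functions, hence convex. Differentiating at the maximizer shows that $(\hP_{mm})_m$ is a subgradient.

Compare this subgradient with the one at the point where $\lambda_i$ and $\lambda_j$ are swapped. Monotonicity of subgradients and exchangeability of the $g_m$ give $\E\hP_{ii}\ge\E\hP_{jj}$ when $\lambda_i>\lambda_j$. If $\lambda_i=\lambda_j$, equality holds by symmetry. Hence $(k+1)\E\hP_{jj}\le\E\tr\hP=k$ for $j>k$.

For the second claim, assume $\omega_i>0$. Put $\eta=1-\hP_{ii}$, $s=\omega_i/(32(k+1)^2)$ and $\pi=\PP(\eta>s)$. Since $\hP$ is a projector, $\sum_{j\ne i}\hP_{ij}^2\le\eta$. Choose a $C^1$ function $\psi$ with values in $[0,1]$, equal to $1$ on $[0,s]$ and to $0$ on $[2s,\infty)$, with $|\psi'|\le2/s$.

For $j>k$, let $\partial_j$ denote differentiation along the rotation $\dot Y_j=Y_i$, $\dot Y_i=-Y_j$ of rows $i$ and $j$. Then $\partial_j\hP_{ij}=\hP_{ii}-\hP_{jj}$ and $\partial_j\eta=2\hP_{ij}$. The derivative of the log density of $Y$ is $-S_j$, where
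\[
S_j=\frac{\lambda_i-\lambda_j}{\sqrt{\lambda_i\lambda_j}}\,g_i^\top\Gamma^{-1}g_j,\qquad
\E S_j^2=\frac{n(\lambda_i-\lambda_j)^2}{\lambda_i\lambda_j}.
\]
Rotations preserve Lebesgue measure, and $\psi(\eta)\hP_{ij}$ is bounded with bounded derivative along almost every orbit. Integration by parts gives
\[
\E[\psi(\eta)\hP_{ij}S_j]=\E\bigl[\psi(\eta)(1-\eta-\hP_{jj})+2\psi'(\eta)\hP_{ij}^2\bigr]\ge(1-s-\pi)-\frac k{k+1}-8\pi .
\]
By the definition of $\omega_i$, there are weights $\alpha_j\ge0$ with $\sum_{j>k}\alpha_j=\omega_i$ and $\alpha_j\E S_j^2\le1$. Summing with these weights and applying Cauchy--Schwarz,
\[
\omega_i\Bigl(\frac1{k+1}-s-9\pi\Bigr)\le\sqrt{2s}\,\Bigl(\sum_j\alpha_j^2\E S_j^2\Bigr)^{1/2}\le\sqrt{2s\omega_i}=\frac{\omega_i}{4(k+1)} .
\]
Since $s\le1/(4(k+1))$, we get $9\pi\ge1/(2(k+1))$.
\end{proof}

\subsection{The signal that is lost}

After a sign flip, the first term of~\eqref{eq:split} becomes $\|(I-\hP)\operatorname{diag}(\varepsilon)\M_*\|_F^2$. Its mean over the signs is $\sum_jb_j(1-\hP_{jj})$. Lemma~\ref{lem:up} therefore gives
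\begin{equation}\label{eq:biasup}
\E\bigl[\|(I-\hP)\M_*\|_F^2\one_{\Omega_Y}\bigr]\lesssim\cA .
\end{equation}
One of the $k+1$ numbers $b_1\omega_1,\dots,b_k\omega_k,\sum_{j>k}b_j$ is at least $\cA/(k+1)$. If it is some $b_i\omega_i$, use the second claim of Lemma~\ref{lem:low}. Otherwise use the first claim and the reverse Markov inequality. In both cases, $\sum_jb_j(1-\hP_{jj})\gtrsim\cA$ with constant probability. Applying~\eqref{eq:pz} to the signs, we conclude that
\begin{equation}\label{eq:biaslow}
\|(I-\hP)\M_*\|_F^2\gtrsim\cA\quad\text{with constant probability.}
\end{equation}

\subsection{Proof of the upper bound}

We have
\[
\|\hP D\|_F^2\le2\|PD\|_F^2+2\sum_{a\le k}|v_a^\top(I-P)D|^2,
\]
and $\E[\|PD\|_F^2\one_\Omega]\lesssim\cV$ by~\eqref{eq:ols}. We claim that for each $a\le k$,
\begin{equation}\label{eq:claim}
\E\bigl[|v_a^\top(I-P)D|^2\one_\Omega\bigr]\lesssim\cR .
\end{equation}
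If $b_a\ge\lambda_a/2$, then~\eqref{eq:op} and Lemma~\ref{lem:up} bound the left side by a constant times $\lambda_a\omega_a\le2b_a\omega_a$.

Suppose that $b_a<\lambda_a/2$, so that $p\lambda_a/n\le2\cV$. Put $t_j=v_a^\top(I-P)r_j$. A sign flip sends $t_j$ to $\varepsilon_jt_j$, so $\E[t_jt_m\one_{\Omega_Y}]=0$ for $j\ne m$. Using~\eqref{eq:r}, \eqref{eq:wick} and $\|(XX^\top)^{-1}\|\lesssim1/n$ on $\Omega_X$, we obtain
\[
\E\bigl[|v_a^\top(I-P)D|^2\one_\Omega\bigr]\lesssim\frac1{n^2}\sum_j|f_j|^2\,\E[t_j^2\one_{\Omega_Y}]+\frac pn\sum_{j>k}b_j .
\]
The last term is at most $\cA$. We split the other sum in two.

\emph{Indices with $\lambda_j>\lambda_k/2$.} By~\eqref{eq:wick}, index $j$ contributes $\lesssim|f_j|^2\tau/n=b_j\tau/(n\lambda_j)$. For $j>k$ this is at most $2b_j$. For $j\le k$ it is at most $b_j\omega_j$, because $\tau\le n\lambda_j$ and $\lambda_m/\lambda_j\le\lambda_j\lambda_m/(\lambda_j-\lambda_m)^2$ for $m>k$. These indices contribute $\lesssim\cA$ in total.

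\emph{Indices with $\lambda_j\le\lambda_k/2$.} Here $t_j=v_a^\top r_j-\sum_{m\le k}\sqrt{\lambda_m}\,v_{am}\,g_m^\top g_j$. By~\eqref{eq:r} and~\eqref{eq:good},
\[
t_j^2\one_{\Omega_Y}\lesssim n\lambda_a\,g_j^\top\hQ_kg_j+\lambda_a\sum_{m\le k}(g_m^\top g_j)^2 .
\]
By Lemma~\ref{lem:overlap} and $\E(g_m^\top g_j)^2=\tr\Gamma^2$, the right side has mean $\lesssim n\lambda_a$. These indices contribute $\lesssim p\lambda_a/n\lesssim\cV$ in total.

This proves~\eqref{eq:claim}. Together with~\eqref{eq:split} and~\eqref{eq:biasup}, it gives $\E[\|\M_2-\M_*\|_F^2\one_\Omega]\lesssim\cR$. Markov's inequality yields the upper bound of Theorem~\ref{thm:main}.

\subsection{Proof of the lower bound}

We choose a small constant $\gamma\le1/(32\rho)$, then a small constant $\gamma'$, and then a large $n_0$. All three depend only on $k$ and $\rho$. If $\cA\ge\gamma'\cV$, then~\eqref{eq:biaslow} is enough. So assume $\cA<\gamma'\cV$. It suffices to show that $\|\hP D\|_F^2\gtrsim\cV$ with constant probability. Let $a\le k$ maximize $\lambda_a-b_a$, so that $\cV\le kp(\lambda_a-b_a)/n$.

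\paragraph{Case 1: $\sum_{m\ge a}b_m\le\gamma\lambda_a$.} Let $N$ be the matrix with rows $v_i^\top/\sqrt{\mu_i}$, $i\le a$, and put
\[
T=\sum_jNr_jf_j^\top-NP_{a-1}\M_*(XX^\top-nI).
\]
By~\eqref{eq:r}, $T-NDXX^\top=N(I-P_{a-1})\M_*(XX^\top-nI)$. Since $\|N\|^2=1/\mu_a$, \eqref{eq:wick} and~\eqref{eq:good} give
\begin{equation}\label{eq:rem}
\E\bigl[\|T-NDXX^\top\|_F^2\one_{\Omega_Y}\bigr]\lesssim\gamma p .
\end{equation}
We next bound $T$ from below, with constants that do not depend on $\gamma$. Let $J=\{j:\lambda_j\le\lambda_a/(32\rho)\}$. Then $\sum_{j\notin J}|f_j|^2\le a-1+32\rho\gamma\le k$, and so $\sum_{j\in J}|f_j|^2\ge p/2$.

After a sign flip, $T$ becomes the cubic polynomial
\[
T(\varepsilon)=\sum_j\varepsilon_jNr_jf_j^\top-\sum_{m<a}\varepsilon_m\sqrt{\lambda_m}\,Ne_mf_m^\top\Bigl(\sum_{l,l'}\varepsilon_l\varepsilon_{l'}(g_l^\top g_{l'})f_lf_{l'}^\top-nI\Bigr).
\]
For $j\in J$ and $m<a$, the monomial $\varepsilon_m\varepsilon_l\varepsilon_{l'}$ reduces to $\varepsilon_j$ only if $\{l,l'\}=\{m,j\}$. Hence the coefficient of $\varepsilon_j$ in the multilinear expansion is
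\[
T_j=Nr_jf_j^\top-\sum_{m<a}\sqrt{\lambda_m}\,Ne_m\,(g_m^\top g_j)\bigl(|f_m|^2f_j+(f_m^\top f_j)f_m\bigr)^\top .
\]
On $\Omega_Y$ we have $n\lambda_j/\mu_i\le1/2$ for $i\le a$, so~\eqref{eq:r} gives $|Nr_j|\ge\frac12|\hQ_ag_j|$. Also $\sqrt{\lambda_m}\,|Ne_m|\lesssim n^{-1/2}$ by~\eqref{eq:good}, and $|g_m|\lesssim\sqrt n$. Let $\Pi_0$ project onto the span of $g_1,\dots,g_{a-1}$. Then, for a constant $C_1=C_1(k,\rho)>0$,
\begin{equation}\label{eq:coef}
\|T_j\|_F\ge|f_j|\bigl(\tfrac12|\hQ_ag_j|-C_1|\Pi_0g_j|\bigr)\qquad\text{on }\Omega_Y .
\end{equation}

Let $Q^{(j)}$ be the top-$a$ eigenprojector of $B=Y^\top Y-\lambda_jg_jg_j^\top$. Ky Fan's principle gives $\tr(\hQ_a-Q^{(j)})Y^\top Y\ge0\ge\tr(\hQ_a-Q^{(j)})B$. Subtracting shows that $|\hQ_ag_j|\ge|Q^{(j)}g_j|$ when $\lambda_j>0$. When $\lambda_j=0$, the two projectors coincide.

Condition on all $g_m$ with $m\ne j$. The range of $Q^{(j)}$ has dimension $a$, so it contains a unit vector $u$ with $u^\top\Gamma g_m=0$ for all $m<a$. Then $u^\top g_j$ is Gaussian with variance at least $1/\rho$, and it is independent of $\Pi_0g_j$. Consequently, the event
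\[
E_j=\{|\hQ_ag_j|\ge1,\ |\Pi_0g_j|\le1/(4C_1)\}
\]
satisfies
\[
\PP(E_j)\ge\PP(\chi_1^2\ge\rho)\;\PP\bigl(\rho\chi_k^2\le(4C_1)^{-2}\bigr)\gtrsim1 .
\]
By Parseval's identity and~\eqref{eq:coef}, on $\Omega_Y$,
\[
\E_\varepsilon\|T(\varepsilon)\|_F^2\ge\frac1{16}\sum_{j\in J}|f_j|^2\one_{E_j}.
\]
The sum lies in $[0,p]$ and has mean $\gtrsim p$. The reverse Markov inequality and~\eqref{eq:pz} show that $\|T\|_F^2\gtrsim p$ with constant probability, once $n_0$ is large.

Now choose $\gamma$ small. By~\eqref{eq:rem} and Markov's inequality, with constant probability both $\Omega$ and $\|NDXX^\top\|_F^2\gtrsim p$ hold. On that event,
\[
\|\hP D\|_F^2\ge\mu_a\|ND\|_F^2\gtrsim n\lambda_a\cdot\frac p{n^2}\gtrsim\cV .
\]

\paragraph{Case 2: $\sum_{m\ge a}b_m>\gamma\lambda_a$.} Since $\omega_a\le\omega_m\le1$ for $a\le m\le k$, we have $\cA\ge\gamma\lambda_a\omega_a$. By~\eqref{eq:op} and Lemma~\ref{lem:up},
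\[
\E\bigl[|e_a^\top(I-\hP)D|^2\one_\Omega\bigr]\lesssim\lambda_k\omega_a\le\cA/\gamma\le(\gamma'/\gamma)\cV .
\]
On the other hand, $e_a^\top\Sigma_ze_a=\lambda_a-b_a$. So~\eqref{eq:ols} and the Gaussian case of~\eqref{eq:pz} give $|e_a^\top D|^2\gtrsim\cV$ with constant probability. For small $\gamma'$ and large $n_0$, Markov's inequality then yields
\[
\|\hP D\|_F\ge|e_a^\top D|-|e_a^\top(I-\hP)D|\gtrsim\sqrt{\cV}
\]
with constant probability. This completes the proof of Theorem~\ref{thm:main}.\qed

\section{Comparison with Least Squares}\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:iff}]
Put $\cR_1=p\tr\Sigma_z/n$. Given $X$, the ratio $W$ of $\|D\|_F^2$ to its conditional mean is a convex combination of independent $\chi_1^2$ variables. Thus $\E e^{-sW}\le(1+2s)^{-1/2}$, and taking $s=1/(2t)$ gives $\PP(W\le t)\le2\sqrt t$. Together with~\eqref{eq:ols} and Markov's inequality, this shows that $\|D\|_F^2/\cR_1$ and its reciprocal are both bounded in probability.

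By the upper bound of Theorem~\ref{thm:main}, the squared error ratio is $O_\PP(\cR/\cR_1)$. This proves sufficiency. Conversely, suppose that $\cR/\cR_1\ge\epsilon>0$ along a subsequence. Choose $C'$ with $\PP(\|D\|_F^2>C'\cR_1)\le c/2$ for large $n$. By the lower bound of Theorem~\ref{thm:main}, the squared ratio is then at least $c\epsilon/C'$ with probability at least $c/2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:src}]
Here $p=q=d$, $\rho=1$ and $\tr\Sigma_z=(d-1)\sigma^2$. If $|w|>\sigma$, then $\lambda_1=b_1=|w|^2$ and
\[
\cR=\min\Bigl\{|w|^2,\ \frac{(d-1)\sigma^2}{n(1-\sigma^2/|w|^2)^2}\Bigr\}\ge\frac{(d-1)\sigma^2}n .
\]
If $|w|\le\sigma$, take $e_1\perp e$. Then $\lambda_1=\sigma^2$, $b_1=0$ and $\cR=|w|^2+d\sigma^2/n$. In both cases, $\cR/\cR_1$ is within absolute constant factors of the expression in~\eqref{eq:crit}. Now apply Corollary~\ref{cor:iff} and its proof.
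\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:heavy}]
Let $s_-$ and $s_+$ be the smallest and largest eigenvalues of $XX^\top$. We have $\M_2-\M_*=(\hP_kY-P_kY)X^+$. By Theorem~\ref{thm:oracle} and Markov's inequality, with probability at least $1-\delta$,
\[
\|\M_2-\M_*\|_F^2\le\frac{736\,\kappa\rho k\,\tau}{\delta\,s_-(1-\lambda_{k+1}/\lambda_k)^2}.
\]
With $A=X^+(X^+)^\top$, we also have $\|\M_1-\M_*\|_F^2=\sum_{j>k}\lambda_jg_j^\top Ag_j$. Given $X$, this has mean $\tau\tr(A\Gamma)\ge\tau p/(\rho s_+)$. By~\eqref{eq:quad}, its variance is at most $\kappa\tau^2(\rho/s_-)\tr(A\Gamma)$. If $s_+/s_-\le\chi$, Chebyshev's inequality shows that it is at least half its mean, except with conditional probability $4\kappa\rho^2\chi/p$. Dividing the two bounds gives the claim.
\end{proof}

\end{document}
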